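# Divergence, False Lock and Stability of Bias-Compensated Diffusion LMS with Estimated Noise Variances and Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bias-compensated adapt-then-combine diffusion LMS algorithm of Abdolee and Champagne with its noise variance estimator inside the loop. The data are real, Gaussian and independent over time and space. The nodes use a common step-size $\mu$ and exchange only their estimates. We first prove that the stand-alone and centralized forms of the algorithm diverge with probability one for every $\mu>0$. We then start a network with generic colored inputs from zero. As $\mu\to0$, the first data sample decides whether, after order $\mu^{-2}$ iterations, the estimates are near the intended solution or at a distance of order $1/\mu$. The second outcome has positive limiting probability, and the sign of an explicit constant determines whether the limiting trajectory keeps growing or levels off. Finally, for generic inputs, small $\mu$ and variance estimates capped at $\mu^{-1/2}$, the same sign separates almost sure divergence from mean-square stability. A slowly mixing network can thus be stable although its isolated nodes and its centralized counterpart all diverge.

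## I. Introduction

Noise in the regression data biases least-mean-square (LMS) estimates. The bias can be compensated when the noise variance is known, both in single filters and over networks [1], [2]. Since this variance is seldom available, Abdolee and Champagne [1] let each node estimate it as its smoothed squared error divided by its squared weight norm. Their stability analysis assumes known variances, and the algorithm with estimated variances is supported by simulations. We ask whether this closed loop is stable, and what role the network plays in the answer.

For single filters, the closest work is that of Jung and Park [3]. They observed that variance estimators can destabilize bias-compensated normalized LMS, and redesigned the algorithm using mean and mean-square deviation recursions. Gradient-descent total least-squares has been analyzed near its solution [4]. Gradient flows of total and data least-squares costs [5] are known to have limited domains of convergence [6]. Updates orthogonal to the weight vector are also known to inflate its norm, in minor component analysis [7] and in scale-invariant learning [8]. This mechanism is one ingredient below. The loop in [1], however, is not scale invariant, has memory, and is singular at its own initial condition.

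For networks, diffusion can remain stable when some nodes are unstable [9]. The effect of mixing has been studied for the tails of decentralized stochastic gradient methods [10] and for their small step-size bias [11]. To our knowledge, the global behavior of the loop in [1] has not been determined, even for one node.

Our contributions, under Assumption 1 below, are:

- a) an exact energy relation that includes the state of the variance estimator;
- b) almost sure exponential divergence of the stand-alone and centralized algorithms at every step-size (Theorem 1);
- c) the small step-size limit from zero initialization under generic colored inputs, with a failure probability that vanishes neither with the step-size nor with longer smoothing (Theorem 2);
- d) a closed-form stability criterion for capped variance estimates and small step-sizes, which is sharp when the smallest eigenvalue of the averaged input covariance is simple (Theorem 3).

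We borrow the energy-conservation viewpoint of [12], the ODE method [13] and state-dependent drift arguments [14]. Section II states the problem and Section III develops the tools. Section IV contains the main results, Section V examines the combination matrix, and Section VI concludes.

*Notation:* Regressors are row vectors. Positive constants $c,C$ do not depend on $\mu$ or on the state, while $K$ may depend on $\mu$. The symbols $O$ and $o$ refer to $\mu\to0$, and $\tilde O$ allows an extra power of $\log(1/\mu)$.

## II. Problem Statement

At time $i\ge1$, node $k\in\{1,\dots,N\}$ observes
$$z_{k,i}=u_{k,i}+n_{k,i},\qquad d_k(i)=u_{k,i}w^o+v_k(i),\tag{1}$$
where $w^o\in\mathbb R^M$ is unknown.

**Assumption 1.**

- a) The variables $u_{k,i},n_{k,i},v_k(i)$ are real, zero-mean, Gaussian and mutually independent. Their covariances $R_{u,k}$, $\sigma_{n,k}^2I$, $\sigma_{v,k}^2$ are positive definite.
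- b) The combination matrix $A=[a_{\ell k}]$ is left-stochastic and primitive.
- c) The smoothing factor $\alpha\in(0,1)$ does not depend on $\mu$.

**Algorithm 1: ATC bias-compensated diffusion LMS with estimated variances [1]**
$$e_k(i)=d_k(i)-z_{k,i}w_{k,i-1},\qquad g_{k,i}=z_{k,i}^Te_k(i)+s_k(i-1)w_{k,i-1},\tag{2}$$
$$\psi_{k,i}=w_{k,i-1}+\mu g_{k,i},\qquad w_{k,i}=\sum_\ell a_{\ell k}\psi_{\ell,i},\tag{3}$$
$$f_k(i)=\alpha f_k(i-1)+(1-\alpha)e_k(i)^2,\qquad s_k(i)=f_k(i)/\|w_{k,i}\|^2.\tag{4}$$

This is the version of [1] without raw data exchange. The estimate $s_k(i)$ requires $w_{k,i}$, so it is used at the next iteration. We take $f_k(0)\ge0$ and set $s_k=0$ when $w_k=0$. The *state* $(w_{k,i},f_k(i))_k$ is a Markov chain. Our results allow the condition $\sigma_{n,k}^2\|w^o\|^2\gg\sigma_{v,k}^2$ of [1] to hold with any margin.

**Algorithm 2: capped variance estimates.** This is Algorithm 1 with $f_k(i)$ replaced by $\min\{f_k(i),\mu^{-1/2}\|w_{k,i}\|^2\}$ at every time $i\ge0$, so that $s_k(i)\le\mu^{-1/2}$.

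We call an algorithm *mean-square stable* if $\sup_i\mathbb E\|w_{k,i}-w^o\|^2<\infty$ for every node and initial state.

Let $p$ be the positive probability vector with $Ap=p$. For arrays $y=(y_1,\dots,y_N)$, write $\bar y=\sum_kp_ky_k$ and $\langle y,y'\rangle=\sum_kp_ky_k^Ty_k'$. Define
$$R_k=R_{u,k}+\sigma_{n,k}^2I,\quad R=\sum_kp_kR_k,\quad r=\sum_kp_kR_{u,k}w^o,\quad\sigma_d^2=\sum_kp_k\mathbb E\,d_k(i)^2.$$
Let $\mathcal E$ be the set of unit eigenvectors of $R$ for its smallest eigenvalue. The data up to time $i$ generate $\mathcal F_i$. The sample energy $X_i=\sum_k(d_k(i)^2+\|z_{k,i}\|^2)$ satisfies $\mathbb P(X_i>t)\le Ce^{-ct}$.

## III. Closed-Loop Relations

### A. Energy Relation

Let $\delta_{k,i}=w_{k,i}-\bar w_i$, and let $Q=A^T-\mathbf 1p^T$ act on the node index. From (3),
$$\bar w_i=\bar w_{i-1}+\mu\bar g_i,\qquad\delta_i=Q(\delta_{i-1}+\mu g_i).\tag{5}$$
Suppose that all $w_{k,i-1}$ are nonzero and no cap acts at time $i$. Then (2) and (4) give
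$$w_{k,i-1}^Tg_{k,i}=d_k(i)e_k(i)-e_k(i)^2+f_k(i-1)=d_k(i)e_k(i)-\frac{f_k(i)-f_k(i-1)}{1-\alpha}.$$
We therefore introduce the energy
$$V_i=\|\bar w_i\|^2+\frac{2\mu}{1-\alpha}\bar f(i).$$
Expanding $\|\bar w_i\|^2$ and substituting $\bar w_{i-1}=w_{k,i-1}-\delta_{k,i-1}$ in the cross term yields the exact relation
$$V_i-V_{i-1}=2\mu\sum_kp_kd_k(i)e_k(i)+\mu^2\|\bar g_i\|^2-2\mu\langle\delta_{i-1},g_i\rangle.\tag{6}$$
The first term grows only linearly with the weights. The second is nonnegative and grows quadratically. For large weights, only the disagreement between nodes can offset it.

### B. Anti-Concentration and Escape

The following facts hold for both algorithms. Let $y=y_0+\sum_kc_k\psi_{k,i}$, where $y_0$ is $\mathcal F_{i-1}$-measurable, the $c_k$ are constants and $c_\ell>0$. Let $\hat w$ be the unit vector along $w_{\ell,i-1}\ne0$, and put $\zeta=z_{\ell,i}\hat w$. Given the past, $d_\ell(i)$ and the data of the other nodes,
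$$\hat w^Ty=-\mu c_\ell\|w_{\ell,i-1}\|(\zeta^2+b\zeta+b')\tag{7}$$
with fixed $b,b'$, and $\zeta$ is Gaussian with variance at least $c$. A monic quadratic has modulus below $t$ on a set of length at most $2\sqrt{2t}$. Hence
$$\mathbb P\big(\|y\|<t\mu c_\ell\|w_{\ell,i-1}\|\,\big|\,\mathcal F_{i-1}\big)\le C\sqrt t.\tag{8}$$

Given everything except $d_\ell(i)$, the vector $y$ is affine in $d_\ell(i)$ with slope $\mu c_\ell z_{\ell,i}^T$, and $d_\ell(i)$ is Gaussian with a fixed positive variance. Thus all $w_{k,i}$ and $\bar w_i$ are almost surely nonzero for $i\ge1$. By restricting to $\|z_{\ell,1}\|\ge1$, we also obtain
$$\inf_{\text{initial states}}\mathbb P(\|\bar w_1\|\ge L)>0\quad\text{for all }L,\mu>0.\tag{9}$$

**Lemma 1.** *Let $Z\ge0$ be a function of the state, with $Z\ge z_0>0$ on a set $\mathcal C$. Suppose that, for some $\epsilon,\gamma>0$ and $T<\infty$:*

- *a) from each state in $\mathcal C$, $\mathbb P(Z_1\le z_0/2)\ge\epsilon$;*
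- *b) from each other state, some stopping time $1\le\tau\le T$ satisfies $\mathbb E[e^{\gamma\tau}Z_\tau]\le Z_0$.*

*Then, almost surely, $e^{\gamma t_n}Z_{t_n}$ is bounded along an increasing sequence of times with gaps at most $T$.*

*Proof.* Concatenate the stopping times, taking $\tau=1$ in $\mathcal C$. Between visits of the sampled chain to $\mathcal C$, the sequence $e^{\gamma t_n}Z_{t_n}$ is a nonnegative supermartingale. By the maximal inequality, a state with $Z\le z_0/2$ leads back to $\mathcal C$ with probability at most $1/2$. Each visit is therefore the last with probability at least $\epsilon/2$, and there are finitely many visits. Each of the supermartingales is almost surely bounded. ∎

### C. Small Step-Size Expansions

The spectral radius of $Q$ is below one. Hence there are $\rho<1$ and a norm $\|y\|_*\ge\max_k\|y_k\|$ with $\|Qy\|_*\le\rho\|y\|_*$. Set
$$U_i=\|\bar w_i\|,\quad D_i=\|\delta_i\|_*,\quad S_i=U_i+D_i,\quad\chi_i=D_i/U_i.$$
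Fix $c_1\in(0,1]$, on which constants may depend. If $S_{i-1}\ge c_1$, then (2) and (5) give
$$\|\bar w_i-\bar w_{i-1}\|\le\kappa_iS_{i-1},\qquad D_i\le\rho D_{i-1}+\kappa_iS_{i-1},\tag{10}$$
where $\kappa_i=C\mu(X_i+\max_ks_k(i-1))$. Dividing, we find $c_0>0$ and $\rho_1<1$ such that
$$\kappa_i(1+\chi_{i-1})\le c_0\quad\Longrightarrow\quad\chi_i\le\rho_1\chi_{i-1}+2\kappa_i.\tag{11}$$

Let $m=\lceil\log^2\mu\rceil$, and call sample $i$ *regular* if $X_i\le m$. We write $\mathbb E'$ for expectation when every sample is conditioned to be regular. The samples then remain independent over time. The probability of an irregular sample, and the change in any fixed moment under this conditioning, are smaller than every power of $\mu$.

In the rest of this subsection, **Algorithm 2 starts with $\chi_0\le1/2$, and we follow it as long as the samples are regular and $U_i\ge c_1$.**

Here $\kappa_i=O(\sqrt\mu)$. Thus $\chi_i\le1/2$ persists, $\|w_{k,i}\|\ge U_i/2$, and $\bar w_i$ moves by $O(\sqrt\mu)U_{i-1}$ per step. Consequently, for some $\alpha'<1$,
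$$f_k(i)/U_i^2\le\alpha'f_k(i-1)/U_{i-1}^2+\tilde O(1).$$
So $s_k(i)=\tilde O(1)$ and the cap is inactive for $i\ge m$. If all $s_k(0)\le m$, it is never active. Applying (11) again, now with $\kappa_i=\tilde O(\mu)$, we get
$$\chi_i=\tilde O(\mu),\qquad V_i=U_i^2(1+\tilde O(\mu))\qquad(i\ge2m).\tag{12}$$

We describe the centroid by $x_i=(\theta_i,\nu_i)=(\bar w_i/U_i,\,1/U_i)$. For a given $i>4m$, freeze $x=(\theta,\nu)=x_{i-2m}$ and define
$$\varepsilon_k(t)=\nu d_k(t)-z_{k,t}\theta,\qquad G_{k,t}=z_{k,t}^T\varepsilon_k(t)+(1-\alpha)\sum_{j=1}^{m-1}\alpha^{j-1}\varepsilon_k(t-j)^2\,\theta.$$
By (10) and (12), $\nu w_{k,t}=\theta+\tilde O(\mu)$ for $i-2m\le t\le i$. Unrolling (4) gives $\nu g_{k,t}=G_{k,t}+\tilde O(\mu)$ for $i-m\le t\le i$. Unrolling (5) gives $\nu\delta_{i-1}=\mu\sum_{j=1}^mQ^jG_{i-j}+\tilde O(\mu^2)$. Substitution into (5) and (6) leads to
$$x_i-x_{i-1}=\mu\big((I-\theta\theta^T)\bar G_i,\,-\nu\theta^T\bar G_i\big)+\tilde O(\mu^2),\tag{13}$$
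$$\log\frac{V_i}{V_{i-1}}=2\mu\nu F_i+\mu^2Y_i+\tilde O(\mu^2\nu+\mu^3),\tag{14}$$
where
$$F_i=\sum_kp_kd_k(i)\varepsilon_k(i),\qquad Y_i=\|\bar G_i\|^2-2\sum_{j=1}^m\langle G_i,Q^jG_{i-j}\rangle.$$

The variables $\bar G_i,F_i,Y_i$ are $\tilde O(1)$ and depend only on $x$ and the samples $i-2m+1,\dots,i$. Up to $O(\mu)$, their $\mathbb E'$-means given $\mathcal F_{i-2m}$ are, respectively,
$$\nu r-R\theta+J(x)\theta,\qquad\sigma_d^2\nu-r^T\theta,\qquad\tilde\Gamma(x).\tag{15}$$
Here $J(x)=\sigma_d^2\nu^2-2\nu r^T\theta+\theta^TR\theta$, and $\tilde\Gamma$ is a polynomial independent of $\mu$.

To evaluate it, let
$$\lambda_k=\theta^TR_k\theta,\qquad h_k=R_k\theta-\lambda_k\theta,\qquad\pi_k=(1-\alpha)\sum_{j\ge1}\alpha^{j-1}[A^j]_{kk}\in(0,1].$$
For $\theta\in\mathcal E$, the value $\tilde\Gamma(\theta,0)$ is (see Appendix A)
$$\boxed{\Gamma(\theta)=\sum_kp_k^2\big[\lambda_k(\operatorname{Tr}R_k-\lambda_k)+\|h_k\|^2\big]+\frac4{1+\alpha}\sum_kp_k\pi_k\lambda_k^2-2\sum_{j\ge1}\langle h,Q^jh\rangle.}\tag{16}$$
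The first two sums come from gradient noise and estimator noise. The last comes from persistent disagreement between the nodes. We denote the minimum and maximum of $\Gamma$ on $\mathcal E$ by $\Gamma_-$ and $\Gamma_+$. When the smallest eigenvalue of $R$ is simple, they coincide and we write $\Gamma$.

## IV. Stability Analysis

### A. Stand-Alone and Centralized Operation

Consider Algorithm 1 with $A=p\mathbf 1^T$ and any fixed $\mu>0$. For $N=1$ this is a stand-alone filter. For uniform $p$ it is the centralized algorithm of [1] with step-size $\mu/N$. After one step, all nodes hold the same nonzero vector $w_i$, and (6) implies
$$V_i\ge V-4\mu X_i\sqrt V+\|w_i-w_{i-1}\|^2\qquad\text{if }V:=V_{i-1}\ge1.\tag{17}$$

We claim that, for $b\in\{0,1\}$, $V\ge1$ and $0<t\le1/4$,
$$\mathbb P\big(\|w_i-bw_{i-1}\|^2<tV\,\big|\,\mathcal F_{i-1}\big)\le Kt^{1/8}.\tag{18}$$
If $\|w_{i-1}\|\ge t^{1/4}\sqrt V$, this follows from (8). Otherwise $\mu\bar f(i-1)\ge(1-\alpha)V/4$, and the component of $w_i-bw_{i-1}$ along $w_{i-1}$ is at least
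$$\frac{\mu\bar f(i-1)}{\|w_{i-1}\|}-\mu X_i(1+\|w_{i-1}\|)\ge\Big(\frac{1-\alpha}4t^{-1/4}-2\mu X_i\Big)\sqrt V.$$
Markov's inequality for $X_i$ then gives (18).

Choose $t$ so that the right side of (18) is at most $1/2$, and let $Z=1/(1+V)$. Splitting on the event $X_i\le V^{1/4}$ in (17), we obtain, for large $V$,
$$\mathbb E\Big[\frac{Z_i}{Z_{i-1}}\,\Big|\,\mathcal F_{i-1}\Big]\le\frac12+\frac1{2(1+t)}+KV^{-1/4}+(1+V)\,\mathbb P(X_i>V^{1/4}).$$
This is at most some $e^{-\gamma}<1$ once $V$ exceeds a level $L$. By (9), Lemma 1 applies with $\mathcal C=\{V\le L\}$ and $T=1$. Thus $V_ie^{-\gamma i}$ is almost surely bounded away from zero. Finally, (18) with $b=0$ and $t=i^{-16}$, together with the Borel–Cantelli lemma, gives $\|w_i\|^2\ge i^{-16}V_{i-1}$ eventually. We have proved the following.

**Theorem 1.** *Let Assumption 1 hold with $A=p\mathbf 1^T$, which includes $N=1$. For every $\mu>0$ there is $\gamma>0$ such that, from every initial state, Algorithm 1 satisfies*
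$$\liminf_{i\to\infty}\frac1i\log\|w_{k,i}\|^2\ge\gamma\quad\text{almost surely.}$$

**Remark 1.** The proof waits for a large excursion, which may be very rare at small step-sizes. The failure studied next requires no such wait.

### B. Transient Behavior from Zero Initialization

We now run Algorithm 1 on a general network from $w_{k,0}=0$, as in [1], with $f_k(0)=0$. We impose a genericity condition.

**Assumption 2.** The eigenvalues of $R$ are distinct, and no eigenvector of $R$ is orthogonal to $w^o$.

The matrix $\sum_kp_kR_{u,k}$ has the same eigenvectors as $R$, so none of them is orthogonal to $r$. We choose $q\in\mathcal E$ with $\beta:=q^Tr>0$.

*1) The mean flow.* By (13) and (15), the averaged dynamics are
$$\dot\theta=(I-\theta\theta^T)(\nu r-R\theta),\qquad\dot\nu=\nu^2(r^T\theta-\sigma_d^2\nu).\tag{19}$$
For $w=\theta/\nu$, this reads $\dot w=r-Rw+Jw$. Forward orbits of (19) in $\{\nu\ge0\}$ are bounded. Since $\dot\theta=-\frac12\nabla_\theta J$ on the sphere and $\dot\nu=-\frac12\nu^2\partial_\nu J$, the function $J$ strictly decreases away from equilibria. With $\Sigma=R-rr^T/\sigma_d^2$,
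$$J=\sigma_d^2\big(\nu-r^T\theta/\sigma_d^2\big)^2+\theta^T\Sigma\theta.$$

At an equilibrium, either $\nu=0$ and $\theta$ is an eigenvector of $R$, or $\nu=r^T\theta/\sigma_d^2>0$ and $\theta$ is an eigenvector of $\Sigma$. An eigenvector of $\Sigma$ orthogonal to $r$ would be an eigenvector of $R$, which is excluded. Hence $\Sigma$ has distinct eigenvalues. There are finitely many equilibria, and every orbit converges to one of them.

Two equilibria are strict local minima of $J$ on $\{\nu\ge0\}$, and so are asymptotically stable. The first comes from the minor eigenvector of $\Sigma$. It is the data least-squares solution [5],
$$w^\star=\arg\min_{w\ne0}\ \frac{\sum_kp_k\big[(w-w^o)^TR_{u,k}(w-w^o)+\sigma_{v,k}^2\big]}{\|w\|^2},$$
which tends to $w^o$ as the output noise vanishes. The second is the point at infinity $(-q,0)$. We denote its open basin in $w$-space by $\mathcal W$.

No orbit with $\nu>0$ converges to $(q,0)$, because $\dot\nu>0$ nearby. Each remaining equilibrium has a linearization with a positive eigenvalue. At $\nu=0$, this eigenvalue is $\theta^TR\theta-\lambda_{\min}(R)$. At $\nu>0$, it exists because the Hessian of $J$ has a negative direction.

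By the center-stable manifold theorem [15, Thm. III.7], orbits that stay near such an equilibrium lie in a submanifold of positive codimension. The points converging to it therefore form a null set. Thus almost every $w$ lies in $\mathcal W$ or in the basin of $w^\star$.

*2) The basin $\mathcal W$ reaches the origin.* Take $L$ so large that $-Lq\in\mathcal W$, and orient the eigenvectors $q_j$ of $R$ so that $q_j^Tr>0$. Each coordinate $q_j^Tw$ can cross zero only upward. All coordinates are therefore nonpositive along the past of $-Lq$, and $r^T\theta\le0$ there.

Multiplying the vector field by $U=\|w\|$ gives
$$\theta'=(I-\theta\theta^T)(r-UR\theta),\qquad U'=\sigma_d^2-Ur^T\theta,$$
which is smooth across $U=0$. Along the past of $-Lq$ we have $U'\ge\sigma_d^2$, so this orbit issues from a point with $U=0$ and some direction $\theta^\circ$. By continuous dependence, $\mathcal W$ contains an open truncated cone: all small nonzero $w$ with direction near $\theta^\circ$.

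*3) The initial jump.* Define
$$b_k=\sum_\ell a_{\ell k}z_{\ell,1}^Td_\ell(1),\qquad\omega_k=(1-\alpha)\,d_k(1)^2\frac{b_k}{\|b_k\|^2},\qquad\bar\omega=\sum_kp_k\omega_k.\tag{20}$$
Then $w_{k,1}=\mu b_k$ and $\mu s_k(1)w_{k,1}=\omega_k$. The second update thus contains a jump that does not depend on $\mu$.

The vectors $\bar\omega$ and $\sum_\ell[A^j]_{\ell k}\omega_\ell$ are rational functions of the first sample. They are nonzero when all nodes observe the same $z\neq0$ and $d\neq0$, so they are nonzero almost surely. Induction on $j\ge1$ now shows that, almost surely as $\mu\to0$,
$$w_{k,1+j}\to\sum_\ell[A^j]_{\ell k}\omega_\ell,\tag{21}$$
and that $s_k(1+j)$ has a finite limit. The limits in (21) have centroid $\bar\omega$ and approach it as $j\to\infty$.

Replace every $z_{\ell,1}^T$ by $aOz_{\ell,1}^T$, with $a>0$ and $O$ orthogonal. This preserves null events and changes $\bar\omega$ into $a^{-1}O\bar\omega$. Averaging over $a$ and $O$ shows that the law of $\bar\omega$ is equivalent to Lebesgue measure. Hence $\bar\omega$ almost surely lies in one of the two basins. Moreover, $\bar\omega\in\mathcal W$ whenever $\bar\omega/(1-\alpha)$ lies in the cone of step 2. The probability of this event is positive and independent of $\alpha$.

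*4) Tracking the flow.* Fix $t>0$ and put $n=\lfloor t/\mu^2\rfloor$. By (21), outside an event of arbitrarily small probability, there is a fixed time at which, for small $\mu$:

- $\chi\le1/2$ and all $s_k\le m$;
- $x$ lies in a fixed compact subset $\mathcal K$ of the basin containing $\bar\omega$.

Restart the clock there. Enlarge $\mathcal K$ to contain a neighborhood of the attracting equilibrium, and let $1/c_1$ exceed the supremum of $\nu$ on the forward orbit of $\mathcal K$. All $n$ samples are regular with probability tending to one. Since the cap would never act, Section III-C applies to Algorithm 1.

Subtract from the coefficient of $\mu$ in (13) its conditional mean given $\mathcal F_{i-2m}$, and set the difference to zero if $U_{i-2m}<c_1$. Grouped by $i$ modulo $2m$, these differences are martingale differences of size $\tilde O(1)$. By Azuma's inequality and a union bound, with probability tending to one, their sum over every subinterval of $(4m,n]$ of length $l$ is $\tilde O(\sqrt l)$.

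The first $4m$ steps move $x_i$ by $o(1)$. For fixed $t_0$, Gronwall's inequality therefore shows that, on every window of $2t_0/\mu$ steps, $x_i$ stays within $o(1)$ of the solution of (19) with the same starting point.

Given a small $\epsilon>0$, choose $t_0$ so that all solutions from $\mathcal K$ are within $\epsilon/2$ of the equilibrium from time $t_0$ on. Induction over windows starting at multiples of $t_0/\mu$ keeps $U_i\ge c_1$. It also keeps $x_i$ within $\epsilon$ of the equilibrium for $t_0/\mu\le i\le n$. Together with (12), this settles the basin of $w^\star$.

*5) The runaway.* On $\{\bar\omega\in\mathcal W\}$, we compare $y_i=\mu\sqrt{V_i}$ with the increasing solution of $\dot y=\beta+\frac12\Gamma y$, $y(0)=0$. Until $y_i$ exceeds $y(t)+1$, relations (12) and (14) give
$$y_i-y_{i-1}=\mu^2\big(F_i+\tfrac12y_{i-2m}Y_i\big)+\tilde O(\mu^3)\qquad(i>4m).$$
The martingale argument of step 4 replaces the bracket by its conditional mean at a total cost of $\tilde O(\mu)$. The first $O(t_0/\mu)$ steps contribute $o(1)$. Afterwards, (15) shows that this mean is $\beta+\frac12\Gamma y_{i-1}+O(\epsilon)+o(1)$. Gronwall's inequality gives $|y_i-y(\mu^2i)|\le C\epsilon+o(1)$ for $i\le n$, so the stopping level is not reached. Letting $\epsilon\to0$ yields the following result.

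**Theorem 2.** *Let Assumptions 1 and 2 hold, and start Algorithm 1 from $w_{k,0}=0$, $f_k(0)=0$. Fix $t>0$ and put $n=\lfloor t/\mu^2\rfloor$. As $\mu\to0$, in probability and for every node,*
$$w_{k,n}\to w^\star\ \text{ on }\{\bar\omega\notin\mathcal W\},\qquad\mu w_{k,n}\to-y(t)\,q\ \text{ on }\{\bar\omega\in\mathcal W\},$$
*where*
$$y(t)=\frac{2\beta}{\Gamma}\big(e^{\Gamma t/2}-1\big),$$
*read as $\beta t$ if $\Gamma=0$. The failure event $\{\bar\omega\in\mathcal W\}$ depends only on the first sample. Its probability is independent of $\mu$ and is bounded away from zero uniformly in $\alpha$.*

**Remark 2.** When $\Gamma<0$, the limiting trajectory levels off, corresponding to a false lock at $-2\beta q/(\mu|\Gamma|)$. A smaller step-size moves this point farther from $w^o$. Assumption 2 excludes white inputs of dimension at least two, which are the inputs simulated in [1].

### C. Mean-Square Stability and Divergence over Networks

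We turn to Algorithm 2 over an infinite horizon, without Assumption 2. Set $c_1=1$, $T=\lceil\mu^{-7/4}\rceil$ and $L=2\mu^{-2}$, and fix $\eta>0$.

*1) Growth over one block.* Suppose that $S_0>L$ and $\chi_0\le1/2$, so that $U_0\ge\mu^{-2}$. With regular samples, the first $4m$ steps change $\log U$ by $\tilde O(\sqrt\mu)$. By (14), each later step changes $\log V$ by $\tilde O(\mu^2)$ while $U\ge\mu^{-2}/2$. Induction and (12) give
$$|\log(U_i/U_0)|=\tilde O(\mu^{1/4})\tag{22}$$
for all $i\le T$ that precede the first irregular sample.

Let $\Delta(\theta)=\theta^TR\theta-\lambda_{\min}(R)$. Appendix B shows that
$$\frac1T\sum_{i<T}\mathbb E'\Delta(\theta_i)=O(\mu^{1/4}).\tag{23}$$
On the sphere, $\Delta$ vanishes exactly on $\mathcal E$, and $\tilde\Gamma$ is continuous. Summing (14) and using (15), we obtain, uniformly in the initial state,
$$\Gamma_--o(1)\le\frac1{\mu^2T}\,\mathbb E'\log\frac{U_T^2}{U_0^2}\le\Gamma_++o(1).\tag{24}$$
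For such initial states, $\tau$ will denote the minimum of $T$ and the first irregular time.

*2) Upper bound.* Put $\gamma=\mu^2(\Gamma_++\eta)$, decreasing $\eta$ if necessary so that $\gamma\ne0$. We show that each state with $S_0>L$ admits a stopping time $1\le\tau\le T$ with
$$\mathbb E[e^{-\gamma\tau}S_\tau^2]\le S_0^2.\tag{25}$$

If $\chi_0>1/2$, take $\tau=1$. Then (10) gives $S_1\le(1-(1-\rho)/3+2\kappa_1)S_0$, and $\mathbb E\kappa_1^2=O(\mu)$.

If $\chi_0\le1/2$, we combine (12), (22) and (24) with $e^a\le1+a+a^2$ for $|a|\le1$ to get
$$\mathbb E'S_T^2\le\big[1+\mu^2T(\Gamma_++o(1))\big]S_0^2.$$
By (10) and (22), stopping at an irregular sample contributes at most
$$CT\,\mathbb E\big[(1+X_1)^2;X_1>m\big]S_0^2=O(\mu)S_0^2.$$
Since $\mu=o(\mu^2T)$, (25) follows in both cases.

Let $\phi_j=\mathbb E[S_j^2;\,S_0,\dots,S_j>L]$. Every state satisfies $\mathbb E[1+S_1^2]\le C(1+S_0^2)$, so $\phi_j\le Ke^{\gamma j}S_0^2$ for $j\le T$. By (25), the strong Markov property and induction, this holds for all $j$ with the same $K$. Decomposing at the last visit to $\{S\le L\}$, we get
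$$\mathbb ES_i^2\le L^2+Ke^{\gamma i}S_0^2+KC(1+L^2)\sum_{j<i}e^{\gamma j}.\tag{26}$$

*3) Return to agreement.* The lower bound requires an estimate for states with $S_0>L$ and $\chi_0>1/2$. Let $\ell$ maximize $\|w_{\ell,0}\|$, so that $\|w_{\ell,0}\|\ge cS_0$. We apply (7) to $y=\bar w_1$, and put $a=\mu^{-0.3}$.

With probability at least $c$, the first sample has norm at most one after its coordinate $\zeta$ is removed. Given these remaining coordinates, $\zeta$ has density at least $e^{-Ca^2}$ on $[a,2a]$. The quadratic in (7) has modulus at least $a^2/32$ on at least half of that interval. With probability at least $e^{-Ca^2}$, we therefore have
$$X_1=O(\mu^{-0.6}),\qquad U_1\ge c\mu^{0.4}S_0,\qquad D_1\le S_0.$$

Suppose also that the next $m$ samples are regular. By induction using (10) and (11), $\kappa_i(1+\chi_{i-1})=O(\mu^{0.1})$ and $U_i\ge U_1/2$ throughout these steps. Then (11) gives $\chi_{m+1}\le1/2$. Hence
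$$\mathbb P(\chi_{m+1}\le1/2)\ge\exp(-C\mu^{-0.6}).\tag{27}$$

*4) Lower bound.* Assume $\Gamma_->\eta$, and now put $\gamma=\mu^2(\Gamma_--\eta)$. After one step we may assume $U>0$. Define
$$\Lambda=\exp(\mu^{-2/3}),\qquad\Psi=\log U^2-\Lambda\,\mathbf 1\{\chi>1/2\},\qquad B_i=\log^+(U_{i-1}^2/U_i^2).$$
Applying (8) at the node of largest norm gives
$$\mathbb E[e^{B_i/8}\mid\mathcal F_{i-1}]\le C\mu^{-1/4},\tag{28}$$
so $\mathbb EB_i^2=\tilde O(1)$. For $S_0>L$, let $H=\min\{\Psi_\tau-\Psi_0-\gamma\tau,\Lambda\}$, with $\tau$ chosen as follows.

If $\chi_0>1/2$, take $\tau=m+1$. By (27),
$$\mathbb EH\ge\Lambda\exp(-C\mu^{-0.6})-\tilde O(1)\ge1.$$

If $\chi_0\le1/2$, take $\tau$ from step 1. By (24), fully regular blocks contribute at least $\mu^2T(\eta-o(1))$ to $\mathbb EH$. At an irregular sample, (11) still gives $\chi_\tau\le1/2$ unless $X_\tau>\mu^{-3/4}$. On that event of stopping at an irregular sample, we thus have
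$$H\ge-1-B_\tau-\Lambda\,\mathbf 1\{X_\tau>\mu^{-3/4}\}.$$
By Cauchy–Schwarz, the expected loss is at most
$$\tilde O(T)\,\mathbb P(X_1>m)^{1/2}+C\Lambda T\exp(-c\mu^{-3/4})=O(\mu).$$

In both cases, $\mathbb EH\ge\mu^2T\eta/2$ for small $\mu$. Also $|H|\le\Lambda+1+\sum_{i\le T}B_i$, so (28) bounds an exponential moment of $|H|$ uniformly over states. For a sufficiently small $\epsilon=\epsilon(\mu)>0$,
$$\mathbb Ee^{-\epsilon H}\le1-\epsilon\,\mathbb EH+K\epsilon^2\le1.$$
By (9), Lemma 1 applies to $Z=e^{-\epsilon\Psi}$ and $\mathcal C=\{S\le L\}$, with rate $\epsilon\gamma$. Hence $\log U_{t_n}^2-\gamma t_n$ is almost surely bounded below along times with gaps at most $T$.

It remains to pass to every node and every time. By (8) and Borel–Cantelli, eventually
$$\|w_{k,i}\|\ge i^{-4}\mu a_{\ell k}\|w_{\ell,i-1}\|\quad\text{for all }k,\ell.$$
Choose $j_0$ such that $A^j$ has positive entries for all $j\ge j_0$. For large $i$, pick $t_n\in[i-j_0-T,\,i-j_0]$ and a node $\ell$ with $\|w_{\ell,t_n}\|\ge U_{t_n}$. Following a path of length $i-t_n$ from $\ell$ to $k$ loses only a polynomial factor in $i$. Together with (26), this proves our last theorem.

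**Theorem 3.** *Let Assumption 1 hold and let $\eta>0$. For all sufficiently small $\mu$, Algorithm 2 has the following properties at every node and from every initial state.*

- *a) There is $K$, independent of $i$, such that $\mathbb E\|w_{k,i}\|^2\le K\big(1+e^{\mu^2(\Gamma_++\eta)i}\big)$.*
- *b) If $\Gamma_->\eta$, then $\liminf_i i^{-1}\log\|w_{k,i}\|^2\ge\mu^2(\Gamma_--\eta)$ almost surely.*

*In particular, suppose that the smallest eigenvalue of $R$ is simple. For all sufficiently small $\mu$, Algorithm 2 is mean-square stable if $\Gamma<0$ and diverges almost surely if $\Gamma>0$.*

## V. Combination Matrices and Numerical Examples

The last sum in (16) vanishes if $Q=0$, or if $\theta$ is an eigenvector of every $R_{u,k}$. In either case $\Gamma(\theta)>0$.

Otherwise, replace $A$ by $(1-t)I+tA$ with $0<t<1$, which leaves $p$, $R$ and $h$ unchanged. For $\theta\in\mathcal E$ we have $\bar h=0$. Let $\varphi=(I-Q)^{-1}h$, using the original $Q$. Then $Q\varphi=A^T\varphi=\varphi-h$, and Jensen's inequality gives
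$$\langle\varphi-h,\varphi-h\rangle\le\langle\varphi,\varphi\rangle,\qquad\text{that is,}\qquad2\langle h,\varphi\rangle\ge\langle h,h\rangle.$$
For the new matrix, the term subtracted in (16) equals
$$\frac2t\langle h,\varphi\rangle-2\langle h,h\rangle\ge\Big(\frac1t-2\Big)\langle h,h\rangle.$$
The other terms stay bounded as $t\to0$. Compactness of $\mathcal E$ gives the following.

**Corollary 1.** *Consider Algorithm 2 under Assumption 1, with $\mu$ sufficiently small for the chosen combination matrix.*

- *a) The stand-alone and centralized algorithms diverge almost surely.*
- *b) If every vector in $\mathcal E$ is a common eigenvector of the $R_{u,k}$, every primitive combination matrix leads to almost sure divergence. This includes white inputs of arbitrary powers.*
- *c) If no vector in $\mathcal E$ is a common eigenvector, then $(1-t)I+tA$ gives mean-square stability for every sufficiently small $t>0$.*

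The numbers below are evaluations of our formulas, not simulation results.

*a) A scalar filter.* For $M=N=1$ and $w^o\ne0$, the failure event of Theorem 2 is $\{d_1(1)z_{1,1}w^o<0\}$. Its probability is $\pi^{-1}\arccos|\varrho|$, where $\varrho$ is the correlation coefficient of $d$ and $z$. Take the input signal-to-noise ratio of 20 used in the variance-estimation experiment of [1]. Then $\varrho^2\le20/21$, and the limiting failure probability exceeds 7% however small the output noise is.

*b) Two nodes.* Let $\alpha=0.99$, $\sigma_{n,k}^2=0.1$ and
$$R_{1,2}=\begin{bmatrix}1&\pm1\\\pm1&2\end{bmatrix},\qquad A=\begin{bmatrix}1-t&t\\t&1-t\end{bmatrix}.$$
With $a=1-2t$, formula (16) becomes
$$\Gamma=\frac32+\frac2{1+\alpha}\Big(1+\frac{(1-\alpha)a}{1-\alpha a}\Big)-\frac{2a}{1-a}.$$

| Neighbor weight $t$ | $\Gamma$ | Algorithm 2 for small $\mu$ |
|---|---|---|
| 0.50 (centralized) | 2.505 | diverges |
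| 0.25 | 0.515 | diverges |
| 0.20 | −0.480 | mean-square stable |
| 0.10 | −5.456 | mean-square stable |
| 0 (isolated nodes) | positive at each node | diverges |

The sign changes at $t\approx0.221$.

## VI. Conclusion

For independent Gaussian data, a small step-size does not ensure the stability of bias-compensated diffusion LMS once the variance estimator of [1] is in the loop. The stand-alone and centralized algorithms diverge at every step-size. From zero initialization, networks with generic colored inputs fail with non-vanishing probability. With capped estimates and small step-sizes, disagreement between nodes can restore mean-square boundedness, as quantified by (16), although we do not claim that the resulting error is small.

We have not settled stability at $\Gamma=0$, or when a multiple smallest eigenvalue gives $\Gamma_-\le0\le\Gamma_+$. The infinite-horizon behavior of the uncapped algorithm on general networks, and the variants that exchange raw data, also remain open.

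## Appendix A: Computation of $\Gamma$

We use the Gaussian law and extend the sums in $G_{k,t}$ and $Y_i$ to infinity. This changes the mean of $Y_i$ by $O(\mu)$. The series converge geometrically, so the result is a polynomial $\tilde\Gamma(x)$.

At $\nu=0$, put $\zeta_t=z_{k,t}\theta$. Then $G_{k,t}$ has the orthogonal decomposition
$$G_{k,t}=-(I-\theta\theta^T)z_{k,t}^T\zeta_t+\Big[(1-\alpha)\sum_{j\ge1}\alpha^{j-1}\zeta_{t-j}^2-\zeta_t^2\Big]\theta.$$
The first part is independent over time and has mean $-h_k$. By the Gaussian fourth-moment formula, its total variance is $\lambda_k(\operatorname{Tr}R_k-\lambda_k)+\|h_k\|^2$.

Since $\operatorname{Var}\zeta_t^2=2\lambda_k^2$, the bracket has mean zero and variance $4\lambda_k^2/(1+\alpha)$. Its covariance at lag $j\ge1$ is
$$2\lambda_k^2\Big[\alpha^j\frac{1-\alpha}{1+\alpha}-(1-\alpha)\alpha^{j-1}\Big]=-2\lambda_k^2\,\frac{1-\alpha}{1+\alpha}\,\alpha^{j-1}.$$
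Different nodes are independent, so
$$\begin{aligned}\tilde\Gamma(\theta,0)={}&\|\bar h\|^2+\sum_kp_k^2\Big[\lambda_k(\operatorname{Tr}R_k-\lambda_k)+\|h_k\|^2+\frac{4\lambda_k^2}{1+\alpha}\Big]\\&+\frac{4(1-\alpha)}{1+\alpha}\sum_kp_k\lambda_k^2\sum_{j\ge1}\alpha^{j-1}[Q^j]_{kk}-2\sum_{j\ge1}\langle h,Q^jh\rangle.\end{aligned}$$
Using $[Q^j]_{kk}=[A^j]_{kk}-p_k$, and $\bar h=0$ on $\mathcal E$, we obtain (16).

## Appendix B: Derivation of (23)

Let $i>2m$ and $\theta=\theta_{i-1}$. By (5), (12) and $\nu_{i-1}=O(\mu^2)$,
$$\theta_i=\theta+\mu\xi_i+\tilde O(\mu^2),\qquad\xi_i=-(I-\theta\theta^T)\sum_kp_kz_{k,i}^Tz_{k,i}\theta.$$
Let $\Pi$ be the orthogonal projection onto the span of $\mathcal E$, and put $a=\Pi\theta$. The conditional mean of $\Pi\xi_i$ is $\Delta(\theta)a+O(\mu)$.

The function $\Phi(a)=(\|a\|^2+\mu)^{1/2}$ is 1-Lipschitz. Its Hessian is at least $\mu\Phi^{-3}I$, and its third derivatives are $O(1/\mu)$. Taylor's formula gives
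$$\mathbb E'[\Phi(\Pi\theta_i)-\Phi(a)\mid\mathcal F_{i-1}]\ge\frac{\mu\Delta(\theta)\|a\|^2}{\Phi(a)}+\frac{\mu^3\,\mathbb E'[\|\Pi\xi_i\|^2\mid\mathcal F_{i-1}]}{2\Phi(a)^3}-\tilde O(\mu^2).$$

If $\|a\|^2\ge\mu$, the first term is at least $\mu^{3/2}\Delta(\theta)/\sqrt2$.

Otherwise, take $q\in\mathcal E$ and $q'=(I-\theta\theta^T)q$, so that $\|q'\|\ge1/2$. Under the Gaussian law,
$$\operatorname{Var}(q^T\xi_i)\ge\sum_kp_k^2(q'^TR_kq')(\theta^TR_k\theta)\ge c.$$
The second term is then at least $c\mu^{3/2}$.

Since $\Delta$ is bounded, the drift is at least $c\mu^{3/2}\Delta(\theta)-\tilde O(\mu^2)$ in both cases. Summing over $2m<i\le T$ and using $0\le\Phi\le2$ yields
$$\frac1T\sum_{i<T}\mathbb E'\Delta(\theta_i)\le\frac C{T\mu^{3/2}}+\tilde O(\sqrt\mu)=O(\mu^{1/4}).$$
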